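# Weighted Degree Bounded Network Design Is NP-Hard to Approximate Below 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukunaga and Nagamochi introduced a survivable network problem in which every chosen edge puts weight on its end vertices and the total weight on each vertex is bounded. The weight of an edge is placed in advance (type 1), divided freely between its ends (type 2), or given entirely to one end (type 3). Their algorithm pays at most twice the optimal cost and exceeds the bounds by a factor of at most $7+5\theta+2\kappa$, where $\theta$ and $\kappa$ account for edges of types 2 and 3.

We prove that, when edges of type 3 are allowed, it is NP-hard to exceed the bounds by a factor less than $5/2$, whatever cost is paid. This holds even if all bounds equal 2, all weights belong to $\{0,1,2\}$, and edge-disjoint paths are required between only one pair of vertices. The best earlier hardness factor known to us is 2.

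For single-pair instances with non-negative costs we also give a $(1,3+\kappa)$-approximation algorithm. It attains exactly $5/2$ on a class containing our hard instances. Finally, we show that on single-pair instances the degree gap of the Fukunaga–Nagamochi relaxation is exactly $3+2\theta+\kappa$ whenever type 2 or type 3 is absent.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, and let $E$ be partitioned into $E_1$, $E_2$ and $E_3$. An edge $e=uv$ that is put into a network places non-negative weights $w(e,u)$ and $w(e,v)$ on its ends, according to its *type*.

- If $e\in E_1$, they are input values $w_1(e,u)$ and $w_1(e,v)$.
- If $e\in E_2$, we may choose any two values whose sum is an input value $\mu(e)$.
- If $e\in E_3$, one end of our choice receives an input value $\nu(e)$, and the other receives 0.

For $F\subseteq E$ and $U\subseteq V$, write $\delta(U;F)$ for the edges of $F$ with exactly one end in $U$. The *weighted degree* of $v$ is $d_w(v;F)=\sum_{e\in\delta(v;F)}w(e,v)$. Given a skew supermodular function $f$, a *solution* is a set $F$ with $|\delta(U;F)|\ge f(U)$ for all non-empty $U\subset V$, together with a choice of weights as above. Fukunaga and Nagamochi [9] posed two problems.

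**WDBoundedNetwork:** Given edge costs $c$ and vertex bounds $b$, find a cheapest solution with $d_w(v;F)\le b(v)$ for all $v\in V$.

**MinimumWDNetwork:** Find a solution minimizing $\max_{v\in V}d_w(v;F)$.

We assume throughout that costs are non-negative and bounds are positive. On each feasible instance of the first problem, an *$(\alpha,\beta)$-approximation algorithm* returns in polynomial time a solution that costs at most $\alpha$ times the optimum and has $d_w(v;F)\le\beta b(v)$ for all $v$.

Let $\theta$ be the largest ratio between the bounds at the two ends of an edge in $E_2$, with $\theta=0$ if $E_2=\emptyset$. Let $\kappa=1$ if $E_3\neq\emptyset$ and $\kappa=0$ otherwise. The algorithm of [9] is a $(2,7+5\theta+2\kappa)$-approximation. We ask how far the second factor can be reduced.

Call an instance *single-pair* if, for two vertices $s,t$ and an integer $r$, we have $f(U)=r$ when $U$ separates $s$ from $t$ and $f(U)=0$ otherwise. This function is skew supermodular, and it asks for $r$ edge-disjoint $s$–$t$ paths. Our results are as follows.

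- For single-pair instances with edges of types 1 and 3, it is NP-hard to distinguish minimum weighted degree at most 2 from minimum weighted degree at least 5 (Theorem 1). Hence no $\beta<5/2$ is attainable for any $\alpha$, unless P = NP.
- Single-pair instances admit a $(1,3+\kappa)$-approximation (Corollary 2). On a restricted class containing the hard instances, the best attainable $\beta$ is exactly $5/2$ unless P = NP (Corollary 3).
- On single-pair instances, the best $\beta$ obtainable against the linear relaxation of [9] is $3+\kappa$ if $E_2=\emptyset$, and $3+2\theta$ if $E_3=\emptyset$ (Theorem 3).

The hardness proof makes the loads from two hard problems add up on one vertex. The first problem is to orient weighted edges, with a gap between load 2 and load 3. We strengthen it so that, in the positive case, any one of a constant number of vertex classes can be kept entirely free of load.

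The second problem is the choice of a route for a single $s$–$t$ path, which puts load 2 on the vertices that it visits in many copies of the first problem. In the positive case some route meets at most one class of each copy, and the two loads avoid each other. In the negative case every route visits all vertices of some copy, which gives $2+3$.

### Previous Works

For ordinary degrees, Singh and Lau [18] find a spanning tree of optimal cost that exceeds each bound by at most one. For survivable networks, Lau et al. [12] extended the iterative rounding of Jain [11] to obtain twice the optimal cost with degrees $2b(v)+3$. Louis and Vishnoi [14] lowered this to $2b(v)+2$. Weighted degrees were treated in [9], and for directed graphs by Nutov [15].

The closest earlier lower bound is due to Ghodsi et al. [10], who proved that the minimum weighted degree of a spanning tree is NP-hard to approximate below 2. We know of no larger bound for the general problems of [9]. The examples in [9] concern extreme points: they limit a particular analysis, and are not integrality gaps. Makespan minimization on unrelated machines is closely related, and Azar, Panigrahi and Vardi [3] recently proved hardness $2-\epsilon$ for it under the Almost-Exponential Time Hypothesis. That problem has a 2-approximation [13], so its hardness cannot exceed 2.

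When all edges have type 3 and all must be used, MinimumWDNetwork is the graph balancing problem. Its $3/2$-hardness is due to Ebenlendr, Krčál and Sgall [7] and Asahiro et al. [2]. Lemma 1 uses this kind of translation of formulas into graphs; the property that whole classes can be freed is what we add.

Several other ingredients are familiar. Lemma 2 is a routine consequence of the hardness of label cover, in the spirit of the hardness of vector scheduling by Chekuri and Khanna [6]. Padding an undirected graph with free edges while raising the requirement is a known device in connectivity reductions (see, e.g., [5]). Our algorithm applies the rounding ideas of Shmoys and Tardos [17] and Lenstra, Shmoys and Tardos [13] to flows.

### Organization

Section 2 proves the hardness result. Section 3 gives the algorithm for single-pair instances, followed by examples showing that its analysis is tight. Section 4 lists the remaining questions.

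## 2 Hardness of Survivable Networks with Weighted Degree Constraints

Let $H$ be a graph with edge weights $\nu$. An *orientation* of $H$ gives each edge to one of its ends, and the *load* of a vertex is the total weight given to it. A vertex set is *stable* if it contains no two adjacent vertices.

In this section, $\varphi$ is a CNF formula in which every clause has exactly three literals and every literal occurs exactly twice. Satisfiability of such formulas is NP-complete, as shown by Berman, Karpinski and Scott [4]. We build both parts of the reduction from the same $\varphi$.

**Lemma 1.** *Let $g=42$. From $\varphi$ one can construct in polynomial time a graph $H$ with edge weights in $\{1,2\}$, and a partition of its vertices into stable sets $N_1,\dots,N_g$ (some possibly empty), with the following properties.*

*(a) If $\varphi$ is satisfiable, then for every $i$ there is an orientation in which all loads are at most 2 and all vertices of $N_i$ have load 0.*

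*(b) If $\varphi$ is unsatisfiable, then every orientation has a vertex of load at least 3.*

*Proof.* We first rewrite $\varphi$ as a formula $\psi$. It contains two copies of $\varphi$, either of which, but not both, can be switched off.

Each occurrence $o$ of a literal in $\varphi$ has a *position* 1, 2 or 3 in its clause. A *conflict* is a pair of occurrences of complementary literals. Every occurrence lies in exactly two conflicts. List the conflicts as $\{o_j,\bar o_j\}$ for $j=1,\dots,m$.

Introduce a variable $z_o$ for every occurrence $o$, and variables $p_1,\dots,p_{m+2}$ and $q_1,\dots,q_m$. Take the clauses

$$
\begin{aligned}
&z_{o}\vee z_{o'}\vee z_{o''} &&\text{for each clause of $\varphi$, with occurrences } o,o',o'', &&(1)\\
&\neg z_{o_j}\vee\neg z_{\bar o_j}\vee\neg q_j &&\text{for } 1\le j\le m, &&(2)\\
&\neg p_j\vee q_j &&\text{for } 1\le j\le m, &&(3)\\
&\neg q_j\vee\neg p_{j+1}\vee p_{j+2} &&\text{for } 1\le j\le m. &&(4)
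\end{aligned}
$$

The formula $\psi$ consists of (1)–(4), a second copy of (1)–(4) on new variables $z',p',q'$, and the four clauses

$$p_i\vee p'_j\qquad\text{for } i,j\in\{1,2\}. \qquad (5)$$

Every literal occurs at most twice in $\psi$.

The graph $H$ has a vertex for each of the two literals of every variable of $\psi$, and a vertex for each clause of $\psi$ of size three. Its edges are as follows.

- The two literals of each variable are joined by an edge of weight 2.
- Each clause of size three is joined to each of its literals by an edge of weight 1.
- The two literals of each clause of size two are joined by an edge of weight 1.

(i) We prove (b). Suppose that some orientation has all loads at most 2. Declare a literal false if it receives the edge of weight 2 at it, and true otherwise. A false literal receives no other edge. Thus the edge of a clause of size two goes to a true literal. A clause vertex cannot receive all three of its edges, so one of them goes to a true literal. Hence $\psi$ is satisfied.

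By (5), either $p_1$ and $p_2$ are both true, or $p'_1$ and $p'_2$ are both true. By symmetry assume the former. Induction on $j$, using (3) and (4), shows that all $p_j$ and $q_j$ are true. By (2), the occurrences $o$ with $z_o$ true contain no conflict. By (1), they meet every clause of $\varphi$. Therefore $\varphi$ is satisfiable.

(ii) Next we show how to obtain vertices of load 0. Call a partial truth assignment *good* if every clause of $\psi$ contains a literal that it makes true. A good assignment yields an orientation by the following rules.

- The edge of an assigned variable goes to its false literal. The edge of an unassigned variable goes to either literal, as we wish.
- An edge between a clause vertex and a literal goes to the literal if that literal is true, and to the clause vertex otherwise.
- The edge of a clause of size two goes to a true literal.

Among the literals, only true ones receive edges of weight 1, and each receives at most two. Each clause vertex receives at most two edges. So all loads are at most 2. Moreover, a clause with three true literals has load 0. For each unassigned variable, one literal of our choice also has load 0.

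(iii) We now define the partition. The first column of the table below divides the clauses of size three in the first copy into seven classes, and the variables of that copy into seven classes. Here $k$ ranges over $\{1,2,3\}$, and congruences are modulo 3.

| Class | Values of $z$ | Values of $p$ | Values of $q$ |
|---|---|---|---|
| all clauses (1) | all true | all false | all false |
| clauses (2) for which $k$ is the least position taken by neither $o_j$ nor $\bar o_j$ | true exactly at position $k$ | all false | all false |
| clauses (4) with $j+2\equiv k$ | $z^*$ | $p_j$ true iff $j\equiv k$ | $q_j$ true iff $j\equiv k$ |
| all variables $q_j$ | $z^*$ | all false | unassigned |
| variables $z_o$ with $o$ at position $k$ | unassigned at position $k$, otherwise true | all false | all false |
| variables $p_j$ with $j\equiv k$ | $z^*$ | unassigned if $j\equiv k$, otherwise false | $q_j$ true iff $j\equiv k$ |

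Each class of clauses is one set $N_i$. Each class of variables gives two sets $N_i$, namely its positive literals and its negative literals. Treating the second copy in the same way, we obtain $2(7+14)=42$ sets.

These sets are computed without knowing a satisfying assignment. They are stable: clause vertices are pairwise non-adjacent, and two adjacent literals have different signs or belong to different copies.

(iv) We prove (a). Fix a satisfying assignment of $\varphi$, and let $z^*_o$ be the value of the literal at $o$. By symmetry it suffices to consider a class of the first copy. In the second copy, set $z'=z^*$ and make all $p'_j$ and $q'_j$ true. This satisfies that copy and (5). In the first copy, use the row of the table belonging to the class.

The resulting assignment is good.

- Clauses (1) hold in every row.
- In rows 1, 2 and 5, clauses (2)–(4) hold because all $p_j$ and $q_j$ are false.
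- In rows 3, 4 and 6, clauses (2) hold because $z^*$ is false on one member of every conflict.
- In row 4, clauses (3) and (4) hold because all $p_j$ are false.
- In rows 3 and 6, if $j\equiv k$ then $q_j$ satisfies (3) and $\neg p_{j+1}$ satisfies (4). If $j\not\equiv k$ then $\neg p_j$ satisfies (3) and $\neg q_j$ satisfies (4).

In rows 1–3, every clause of the class has three true literals. In rows 4–6, every variable of the class is unassigned. So (ii) gives the required orientation. □

The second part uses the hardness of label cover in the following standard form, which follows from the PCP theorem [1] and the parallel repetition theorem [16] (see [8]). For every fixed $\epsilon>0$, one can construct from $\varphi$ in polynomial time a simple bipartite graph with sides $X,Y$ and at least one edge, alphabets $\Sigma,\Gamma$ of constant size, and a map $\pi_{xy}:\Sigma\to\Gamma$ for each edge $xy$. A labeling $\ell$ of $X$ by $\Sigma$ and of $Y$ by $\Gamma$ satisfies $xy$ if $\pi_{xy}(\ell(x))=\ell(y)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\epsilon$ fraction of them.

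A *transversal* of disjoint sets $B_1,\dots,B_n$ consists of one element from each set.

**Lemma 2.** *Fix $g\ge2$. From $\varphi$ one can construct in polynomial time disjoint non-empty sets $B_1,\dots,B_n$ and a family $\mathcal T$ of $g$-tuples, each having its entries in $g$ different sets $B_j$, with the following properties.*

*(a) If $\varphi$ is satisfiable, then some transversal contains at most one entry of each tuple in $\mathcal T$.*

*(b) If $\varphi$ is unsatisfiable, then every transversal contains all entries of some tuple in $\mathcal T$.*

*Proof.* Take the label cover instance for $\epsilon=1/g$. The sets $B_j$ are the sets $\{x\}\times\Sigma$ for $x\in X$, so transversals are labelings of $X$. Put $((x_1,\sigma_1),\dots,(x_g,\sigma_g))$ into $\mathcal T$ if $x_1,\dots,x_g$ are distinct neighbors of some $y\in Y$ for which the $g$ values $\pi_{x_iy}(\sigma_i)$ are distinct. There are polynomially many tuples because $g$ is fixed.

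In a labeling that satisfies all edges, the labels of all neighbors of $y$ are mapped to the same value. Such a labeling cannot contain two entries of a tuple, which proves (a).

Suppose that a labeling of $X$ contains no tuple entirely. Then, for each $y$, the labels of its neighbors are mapped to at most $g-1$ different values. Giving each $y$ the most frequent value satisfies at least a fraction $1/(g-1)>\epsilon$ of the edges. Hence $\varphi$ is satisfiable, which proves (b). □

Let $\mathcal C$ be the class of single-pair instances such that

- $b(v)=2$ for all $v$, and $E_2=\emptyset$;
- $w_1(e,u)=w_1(e,v)\in\{0,1\}$ for all $e=uv\in E_1$;
- each $e\in E_3$ has $\nu(e)\in\{1,2\}$ and lies in an $s$–$t$ cut of $G$ with exactly $r$ edges.

**Theorem 1.** *For instances in $\mathcal C$ with all costs zero, it is NP-hard to distinguish between the following cases: some solution has all weighted degrees at most 2; every solution has a vertex of weighted degree at least 5.*

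*Proof.* Apply Lemmas 1 and 2 to $\varphi$ with $g=42$. For each $\tau=(a_1,\dots,a_g)\in\mathcal T$, take a separate copy $H_\tau$ of $H$. We say that the vertices of $N_i$ in this copy *belong to* $a_i$. The edges of all the copies, with their weights, form $E_3$.

Add vertices $s$ and $t$, and vertices $s_j,t_j$ for $1\le j\le n$. Put $t_0=s$ and $s_{n+1}=t$. Let $V_j$ consist of $s_j$, $t_j$, and all vertices belonging to elements of $B_j$. The sets $N_i$ are stable, and the entries of a tuple come from different sets $B_j$. Hence the ends of each edge in $E_3$ lie in different sets $V_j$.

The set $E_1$ consists of three kinds of edges.

- **Tracks.** For every $j$ and $a\in B_j$, add a path $P_a$ from $s_j$ to $t_j$ whose inner vertices are those belonging to $a$, in any order. Each of its edges has weight 1 at both ends.
- **Links.** For $0\le j\le n$, add the edge $t_js_{j+1}$, with weight 0 at both ends.
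- **Padding.** For each $e=uv\in E_3$, where $u\in V_j$, $v\in V_{j'}$ and $j<j'$, add new edges $su$ and $vt$, with weight 0 at both ends. Together with $e$, they form a path $Q_e=(s,u,v,t)$.

Set $r=|E_3|+1$, $b\equiv2$ and $c\equiv0$. The construction takes polynomial time.

(i) We first examine some cuts. Let $U_j=\{s\}\cup V_1\cup\dots\cup V_j$ for $0\le j\le n$. Suppose that $U_{j-1}\subseteq U\subseteq U_j$ for some $j\geq 1$. On each path $Q_e=(s,u,v,t)$, if $v\in U$ then $u\in U$. Therefore

$$\text{each } Q_e \text{ has exactly one edge in } \delta(U;E). \qquad (6)$$

Apart from these $r-1$ edges, $\delta(U_j;E)$ contains only the link $t_js_{j+1}$. So it has exactly $r$ edges. Every edge of $E_3$ lies in one of the cuts $\delta(U_j;E)$. Thus the instance is in $\mathcal C$, and every solution $F$ contains $E_3$.

(ii) We claim that, for every $j$, every solution $F$ contains an entire track $P_a$ with $a\in B_j$. Suppose not. Let $R\subseteq V_j$ be the set of vertices reachable from $s_j$ by track edges in $F$. The tracks are internally disjoint, so $t_j\notin R$.

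Put $U=U_{j-1}\cup R$. No link and no track edge of $F$ leaves $U$. By (6), $|\delta(U;F)|\le r-1$, a contradiction.

(iii) Suppose that $\varphi$ is satisfiable, and let $S$ be a transversal as in Lemma 2(a). Let $F$ consist of all paths $Q_e$, all links, and the tracks $P_a$ with $a\in S$. The links and these tracks form one more $s$–$t$ path, so $F$ contains $r$ edge-disjoint $s$–$t$ paths.

The vertices $s,t,s_j,t_j$ have weighted degree at most 1. In a copy $H_\tau$, the chosen tracks put weight 2 on the vertices of at most one set $N_i$, and nothing on the other vertices. Orient $H_\tau$ by Lemma 1(a) for this $i$, or for any $i$ if the tracks miss $H_\tau$. Then all weighted degrees are at most 2.

(iv) Suppose that $\varphi$ is unsatisfiable, and consider any solution $F$. By (ii), there is a transversal all of whose tracks lie in $F$. By Lemma 2(b), it contains all entries of some tuple $\tau$. So every vertex of $H_\tau$ receives weight 2 from track edges.

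By (i), all edges of $H_\tau$ are in $F$, and the solution orients them. By Lemma 1(b), some vertex of $H_\tau$ receives weight at least 3 from these edges. Its weighted degree is at least 5. □

**Corollary 1.** *Suppose that P $\ne$ NP, and let $\beta<5/2$. Then MinimumWDNetwork has no $\beta$-approximation algorithm, and WDBoundedNetwork has no $(\alpha,\beta)$-approximation algorithm for any $\alpha$, even on $\mathcal C$. The statement for WDBoundedNetwork also holds for single-pair instances with $E=E_3$ in which $b$ takes two values.*

*Proof.* The first two statements follow from Theorem 1.

For the last one, subdivide every edge of $E_1$ by a new vertex with bound $2/5$. Give both halves type 3, with $\nu$ equal to the weight (0 or 1) that the edge had at each end. A solution of weighted degree at most 2 carries over by giving each half to its old end.

Conversely, suppose that a solution of the new instance has $d_w(v;F)\le\beta b(v)$ for all $v$. The weighted degree of a new vertex is an integer less than 1, so the weight of each chosen half is on its old end. Keep an old edge of $E_1$ exactly when both of its halves are chosen. This preserves the $r$ paths and gives a solution of the old instance with all weighted degrees less than 5. □

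## 3 Single-Pair Networks with Weighted Degree Constraints

We begin with the preprocessing of [9]. Delete every edge whose weight cannot be placed within the bounds of its ends. If the weight of an edge of type 3 fits at only one end, place it there and regard the edge as type 1. Feasible solutions are unaffected, and $\theta$ and $\kappa$ do not increase. Afterwards, for each edge $e=uv$ and each choice of its end $v$,

$$w_1(e,v)\le b(v),\qquad \mu(e)\le b(u)+b(v)\le(1+\theta)b(v),\qquad \nu(e)\le b(v) \qquad (7)$$

for types 1, 2 and 3 respectively.

For a preprocessed instance $I$, the relaxation of [9] is the polytope $\mathrm{P_N}(I)$ of non-negative vectors $(x,y)$ with

$$
\begin{aligned}
&x(e)\le 1 &&\text{for } e\in E,\\
&y(e,u)+y(e,v)=x(e) &&\text{for } e=uv\in E_2\cup E_3,\\
&\sum_{e\in\delta(U;E)}x(e)\ge f(U) &&\text{for non-empty } U\subset V,
\end{aligned}
$$

and, for every $v\in V$,

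$$\sum_{e\in\delta(v;E_1)}w_1(e,v)x(e)+\sum_{e\in\delta(v;E_2)}\mu(e)y(e,v)+\sum_{e\in\delta(v;E_3)}\nu(e)y(e,v)\le b(v). \qquad (8)$$

Let $\mathrm{P_N^+}(I)$ be obtained by adding

$$\mu(e)y(e,v)\le b(v)x(e)\qquad\text{for each } e\in E_2 \text{ and each end } v \text{ of } e. \qquad (9)$$

Every solution respecting the bounds satisfies (9), so $\mathrm{P_N^+}(I)$ is also a relaxation. For single-pair instances, we can optimize over either polytope in polynomial time by using minimum cuts for separation.

**Rounding algorithm for single-pair instances**

**Input:** A preprocessed single-pair instance $I$ and a point $(x,y)\in\mathrm{P_N}(I)$.

**Output:** A solution $(F,w)$.

**Step 1:** Compute a fractional $s$–$t$ flow $h$ of value $r$ under capacities $x$, using each edge in at most one direction. Discard the edges with $h(e)=0$, and direct the others along the flow. For each remaining edge $e$ and each end $v$, set $\bar w(e,v)$ to $w_1(e,v)$, $\mu(e)y(e,v)/x(e)$ or $\nu(e)y(e,v)/x(e)$, according to the type of $e$.

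**Step 2:** Call an arc *fractional* if $h(e)<1$. For each vertex $v$, make one list of the fractional arcs entering $v$ and another of those leaving $v$. Sort each list by non-increasing $\bar w(\cdot,v)$. Compute a cheapest $\{0,1\}$-valued flow $h'$ of value $r$ such that

$$\sum_{e\in S}h'(e)\le\Big\lceil\sum_{e\in S}h(e)\Big\rceil\quad\text{for every initial segment $S$ of every list.} \qquad (10)$$

Set $F:=\{e\mid h'(e)=1\}$ and $w:=\bar w$ on $F$.

**Step 3:** Call an edge of $F\cap E_3$ *split* if $w$ is positive at both of its ends. While the split edges contain an undirected cycle, choose a direction around it. On all edges of the cycle, move the same amount of weight from the earlier end to the later end, until some edge is no longer split.

**Step 4:** The split edges now form a forest. Root each of its trees, give the whole weight of each split edge to its end farther from the root, and output $(F,w)$.

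Let $\omega(v)$ be the largest $\bar w(e,v)$ over the fractional arcs at $v$. Let $\eta(v)$ be the largest $\nu(e)$ over the edges of type 3 at $v$. An empty maximum is 0.

**Theorem 2.** *The algorithm runs in polynomial time and returns a solution of cost at most $\sum_e c(e)x(e)$ such that*

$$d_w(v;F)\le b(v)+2\omega(v)+\eta(v)\qquad\text{for all } v\in V.$$

*The inequality is strict when $\eta(v)>0$.*

*Proof.* The flow $h$ exists by the max-flow min-cut theorem. Since $h\le x$, it costs at most $\sum_ec(e)x(e)$. By (8), $\sum_e\bar w(e,v)h(e)\le b(v)$, where the sum is over the arcs at $v$.

(i) Step 2 is a minimum cost flow problem. For a list $e_1,\dots,e_k$ of arcs entering $v$, add a directed path $v_1,\dots,v_k,v$ of cost zero and make $v_i$ the head of $e_i$. The arc leaving $v_i$ then carries the total flow of $e_1,\dots,e_i$. Give it the right-hand side of (10) as its capacity. Treat the lists of leaving arcs symmetrically, and give the original arcs capacity 1.

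All capacities are integers, and $h$ extends to a feasible flow in this network. So $h'$ exists, can be found in polynomial time, and costs no more than $h$. Its support $F$ contains $r$ edge-disjoint $s$–$t$ paths.

(ii) Take a list $e_1,\dots,e_k$ at $v$. Put $a_i=\bar w(e_i,v)$ and $a_{k+1}=0$. Summation by parts and (10) give

$$\sum_{i=1}^k a_i\big(h'(e_i)-h(e_i)\big)=\sum_{i=1}^k(a_i-a_{i+1})\sum_{l\le i}\big(h'(e_l)-h(e_l)\big)\le a_1\le\omega(v).$$

There are two lists at $v$, and $h'(e)\le h(e)$ on arcs that are not fractional. Hence the total weight on $v$ after Step 2 is at most $b(v)+2\omega(v)$.

(iii) Each iteration of Step 3 preserves the total weight on every vertex and on every edge, and reduces the number of split edges. In Step 4, a vertex $v$ gains weight on at most one edge $e$. The gain is less than $\nu(e)\le\eta(v)$, because $v$ already had a positive share. At the end, the weights of every edge obey the rule for its type. □

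**Corollary 2.** *Single-pair instances of WDBoundedNetwork are $(1,3+\kappa)$-approximable. Moreover, for such an instance $I$, every point of $\mathrm{P_N}(I)$ can be rounded without increasing the cost to a solution with $d_w(v;F)\le(3+2\theta+\kappa)b(v)$ for all $v$.*

*Proof.* By (7), $\eta(v)\le\kappa b(v)$ and $\omega(v)\le(1+\theta)b(v)$. This gives the second statement. For the first, round a cheapest point of $\mathrm{P_N^+}(I)$. For that point, (7) and (9) give $\omega(v)\le b(v)$. □

**Corollary 3.** *On $\mathcal C$, WDBoundedNetwork is $(1,5/2)$-approximable. Unless P = NP, the factor $5/2$ cannot be lowered for any cost factor.*

*Proof.* A flow of value $r$ under capacities at most 1 sends one unit through every edge of an $s$–$t$ cut with $r$ edges. So no edge of type 3 is fractional, and $\omega(v)\le1$. Also $\eta(v)\le2$. Theorem 2 gives $d_w(v;F)<6$, and hence $d_w(v;F)\le5$ because all weights are integers. The lower bound is Corollary 1. □

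We close the section with examples showing that Corollary 2 is tight for these relaxations. For a preprocessed instance $I$ with $\mathrm{P_N}(I)\neq\emptyset$, consider the least $\beta$ such that some solution, of any cost, has $d_w(v;F)\le\beta b(v)$ for all $v$. The *degree gap* of a family of instances is the supremum of these values.

**Theorem 3.** *The degree gap of single-pair instances is*

*(a) exactly 4 for $E_2=\emptyset$;*

*(b) exactly 3 for $E_2=E_3=\emptyset$;*

*(c) exactly $3+2\theta$ for $E_3=\emptyset$ and any given rational $\theta\ge1$.*

*Proof.* The upper bounds are in Corollary 2.

Each example consists of internally disjoint $s$–$t$ paths, called *strands*, in which every edge is replaced by two parallel edges: a *main* edge and a *spare* edge. Fix an integer $q\ge2$. Set $x=1$ on main edges and $x=1/q$ on spare edges, so that each strand supports a flow of value $1+1/q$. In a solution, a strand contains at most two edge-disjoint $s$–$t$ paths, and it contains two only if all of its edges are chosen. All the instances below satisfy (7).

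(a) Take $q$ strands, each of the form $s,u_1,\dots,u_q,t$. Let $r=q+1$ and $b\equiv1+3/q$. The main edges $u_iu_{i+1}$ have type 3 with $\nu=1$. All other edges have type 1, with weight 1 at the vertices $u_i$ and weight 0 at $s$ and $t$.

For the main edge $e=u_iu_{i+1}$, set $y(e,u_i)=i/q$ and $y(e,u_{i+1})=1-i/q$. In (8), each $u_i$ receives $1+1/q$ from main edges and $2/q$ from spare edges. The strands support total flow $r$. Hence $(x,y)\in\mathrm{P_N}(I)$.

Every solution has two paths in some strand. The edges of that strand put total weight $3q+1$ on its $q$ inner vertices. Weighted degrees are integers, so one of them is at least 4. The ratio $4/(1+3/q)$ tends to 4 as $q\to\infty$.

(b) In the same instance, change each edge of type 3 to type 1, with $w_1(e,v)=y(e,v)$. The vector $x$ remains feasible. Every inner vertex of a strand with two paths has weighted degree $3+1/q$, so the ratio tends to 3.

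(c) Take $q^2$ strands, each with one inner vertex, and let $r=q^2+q$. Main edges have type 1, with weight $1/2$ at the inner vertex and 0 at $s$ and $t$. Spare edges have type 2 with $\mu=1+\theta$. Put $B=1+2(1+\theta)/q$. Give the inner vertices bound $B$, and give $s$ and $t$ bound $\theta B$. Placing all of $y$ on the inner vertices gives a point of $\mathrm{P_N}(I)$.

Every solution has two paths in at least $q$ strands. The edges of $q$ such strands have total weight $q(3+2\theta)$. This weight lies on $s$, $t$ and $q$ inner vertices, whose bounds sum to $(q+2\theta)B$. Therefore

$$\beta\ge\frac{q(3+2\theta)}{(q+2\theta)B},$$

which tends to $3+2\theta$. □

Parts (a) and (b) apply to $\mathrm{P_N^+}(I)$ as well, because (9) is empty there. Part (c) shows that any guarantee proved against $\mathrm{P_N}(I)$ must grow linearly with $\theta$, as the guarantee of [9] does.

## 4 Concluding Remarks

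For instances with edges of types 1 and 3, the degree factor 9 of [9] cannot be reduced below $5/2$ in polynomial time unless P = NP. It cannot be reduced below 4 by an analysis against the same relaxation. Both limits hold for one pair of terminals and any cost factor.

Our reduction uses edges of type 3 and a requirement $r$ that grows with the input. It therefore gives no new bound for spanning trees, for bounded requirements, or for instances with $E_3=\emptyset$. The approximation threshold is determined here only on the class $\mathcal C$. For all single-pair instances it lies between $5/2$ and 4, and its exact value remains open.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, Journal of the ACM, 45 (1998), pp. 501–555.

[2] Y. Asahiro, J. Jansson, E. Miyano, H. Ono, and K. Zenmyo, *Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree*, Journal of Combinatorial Optimization, 22 (2011), pp. 78–96.

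[3] Y. Azar, D. Panigrahi, and O. Vardi, *Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan*, arXiv:2612.30711, 2026.

[4] P. Berman, M. Karpinski, and A. D. Scott, *Approximation hardness of short symmetric instances of MAX-3SAT*, Electronic Colloquium on Computational Complexity, TR03-049, 2003.

[5] D. Chakrabarty, R. Krishnaswamy, S. Li, and S. Narayanan, *Capacitated network design on undirected graphs*, in Proceedings of APPROX, 2013.

[6] C. Chekuri and S. Khanna, *On multidimensional packing problems*, SIAM Journal on Computing, 33 (2004), pp. 837–851.

[7] T. Ebenlendr, M. Krčál, and J. Sgall, *Graph balancing: a special case of scheduling unrelated parallel machines*, Algorithmica, 68 (2014), pp. 62–80.

[8] U. Feige, *A threshold of ln n for approximating set cover*, Journal of the ACM, 45 (1998), pp. 634–652.

[9] T. Fukunaga and H. Nagamochi, *Network design with weighted degree constraints*, Technical Report 2008-005, Department of Applied Mathematics and Physics, Kyoto University, 2008.

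[10] M. Ghodsi, H. Mahini, K. Mirjalali, S. Oveis Gharan, A. S. Sayedi R., and M. Zadimoghaddam, *Spanning trees with minimum weighted degrees*, Information Processing Letters, 104 (2007), pp. 113–116.

[11] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001), pp. 39–60.

[12] L. C. Lau, J. Naor, M. R. Salavatipour, and M. Singh, *Survivable network design with degree or order constraints*, in Proceedings of the 39th ACM Symposium on Theory of Computing, 2007, pp. 651–660.

[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos, *Approximation algorithms for scheduling unrelated parallel machines*, Mathematical Programming, 46 (1990), pp. 259–271.

[14] A. Louis and N. K. Vishnoi, *Improved algorithm for degree bounded survivable network design problem*, arXiv:0911.4544, 2009.

[15] Z. Nutov, *Approximating directed weighted-degree constrained networks*, Theoretical Computer Science, 412 (2011), pp. 901–912.

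[16] R. Raz, *A parallel repetition theorem*, SIAM Journal on Computing, 27 (1998), pp. 763–803.

[17] D. B. Shmoys and É. Tardos, *An approximation algorithm for the generalized assignment problem*, Mathematical Programming, 62 (1993), pp. 461–474.

[18] M. Singh and L. C. Lau, *Approximating minimum bounded degree spanning trees to within one of optimal*, in Proceedings of the 39th ACM Symposium on Theory of Computing, 2007, pp. 661–670.
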